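# A Talagrand Inequality for Sparse Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distortion of one vector under a sparse random projection has a tail of Bennett type. Bennett's inequality has a uniform version, Talagrand's inequality, and we ask whether this tail has one too. It does. For the Kane–Nelson matrix and an arbitrary set of vectors, the largest distortion concentrates on both sides of its exact mean $\mu$. The tail is the one-vector tail with the density $p$ replaced by $p+\mu$. No other feature of the set enters, and the exponent is optimal up to an absolute constant. Consequently, an embedding that succeeds with probability above $\delta$ also succeeds with probability $1-\delta$, at nearly the same distortion $\epsilon$, once it has order $\epsilon^{-2}\log(1/\delta)$ rows and $\epsilon^{-1}\log(1/\delta)$ non-zeros per column.

## 1 Introduction

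### 1.1 Contribution

A sparse random projection maps $\mathbb R^n$ to $\mathbb R^m$ using $s$ operations per non-zero input coordinate. The standard construction, due to Kane and Nelson [7], is recalled in Algorithm 1. We write $p=s/m$ for its density. For a unit vector $x$, $p\le 1/30$ and $\epsilon\le p\log(1/2p)$, Skorski [12] gives the bound

$$\mathbf P\{|\|Ax\|^2-1|>\epsilon\}\le 2\exp\Big(-\frac{s\epsilon^2}{4p}\,h\Big(\frac{25\epsilon}{p}\Big)\Big),\qquad h(u)=\frac{(1+u)\log(1+u)-u}{u^2/2}.\tag{1}$$

This has the form of Bennett's inequality for a sum with variance $2/m$ and terms of size $O(1/s)$. For such sums, Talagrand [13] showed that the supremum over any family obeys a bound of the same form around its mean. Since applications usually need many vectors preserved at once, we ask:

> *Does the tail (1) also govern the fluctuations of the largest distortion over an arbitrary set?*

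Talagrand's inequality does not answer this. The rows of $A$ are dependent. More seriously, one row can contribute as much as $(n-1)/s$, and a supremum can seek out such rows. Nevertheless the answer is yes, after one necessary correction.

**Theorem 1 (Poisson Concentration on Arbitrary Sets).** *There are absolute constants $c,C>0$ with the following property. Let $A$ be as in Algorithm 1 with $p\le1/2$, let $T$ be a non-empty subset of the unit ball of $\mathbb R^n$, and put*

$$\Delta=\sup_{x\in T}\big|\|Ax\|^2-\|x\|^2\big|,\qquad \mu=\mathbf E\Delta .$$

*Then for $0<\epsilon\le1+\mu$,*

$$\mathbf P\{|\Delta-\mu|\ge\epsilon\}\le 2\exp\Big(-c\,\frac{s\epsilon^2}{p+\mu}\,h\Big(\frac{\epsilon}{p+\mu}\Big)\Big).\tag{2}$$

*Moreover $\operatorname{Var}\Delta\le C(1/m+\mu/s)$, and for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\Delta-\mu|\le C\left(\sqrt{\frac{\log(2/\delta)}{m}}+\sqrt{\frac{\mu\log(2/\delta)}{s}}+\frac{\log(2/\delta)}{s}\right).\tag{3}$$

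> **Algorithm 1: The sparse projection of [7].**
> *Input:* $n,m,s$. *Output:* an $m\times n$ matrix $A$.
> Independently for each column, choose a uniformly random set of $s$ rows. Fill these positions with independent uniform values $\pm1/\sqrt s$, and the others with zeros.

It follows that high confidence is as cheap on any set as it is on one vector.

**Corollary 2 (Confidence at the One-Vector Price).** *In the setting of Theorem 1, let $\epsilon,\delta,\gamma\in(0,1)$ and suppose that, for a sufficiently large absolute constant $C'$,*

$$m\ge \frac{C'\log(2/\delta)}{\gamma^2\epsilon^2},\qquad s\ge\frac{C'\log(2/\delta)}{\gamma^2\epsilon}.$$

*If $\mathbf P\{\Delta\le\epsilon\}>\delta$, then $\mathbf P\{\Delta\le(1+\gamma)\epsilon\}\ge1-\delta$.*

The correction from $p$ to $p+\mu$ reflects a second Poisson variable. The one behind (1) counts the rows shared by two columns and has mean $sp$. A large set can also detect the number of non-zeros in one row, which may have mean $s\mu$.

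**Proposition 3 (Optimality).** *Fix $\mu_0,\epsilon\in(0,1]$. There is a sequence of instances with $s\to\infty$, $p\to0$ and $\mu\to\mu_0$ for which*

$$\mathbf P\{\Delta\ge\mu+\epsilon\}\ge\exp\Big(-\Big(\frac12+o(1)\Big)\frac{s\epsilon^2}{p+\mu}\,h\Big(\frac{\epsilon}{p+\mu}\Big)\Big).$$

In particular, (2) is false with $p$ in place of $p+\mu$. The proof is in Appendix A.

### 1.2 Comparison to Related Works

1. **General sets.** The closest result is that of Plan and Vershynin [10]. Their deviation term is of order $\sqrt{\log(2/\delta)/(s\log(2/p))}$, so it needs sparsity quadratic in $1/\epsilon$, up to the logarithm. Corollary 2 needs linear sparsity. Our bound is also two-sided and centred at the true mean, rather than at a multiple of the Gaussian width. Bourgain, Dirksen and Nelson [4] bound $\mu$ for general sets. Theorem 1 turns any such bound into a tail bound, and Corollary 2 extends it to unions of sets.

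2. **One vector.** When $\mu\le p$, the exponent in (2) is that of (1) up to constants, however large $T$ is. For fixed $\gamma$, the row count in Corollary 2 is already needed in the one-vector problem [6]. At that row count this construction also needs the stated sparsity [7]. We do not optimize $c$, and we do not recover the leading constant $1/4$ of (1).

3. **Subspaces.** For the block variant of the construction, Heidary [5] proves that $m=O((d+\log(1/\delta))/\epsilon^2)$ and $s=O(\log(d/\delta)/\epsilon)$ suffice for every $d$-dimensional subspace. That result bounds the size of the distortion. Theorem 1 bounds its fluctuations on each individual subspace, with no dependence on $d$ except through $\mu$.

4. **Technique.** General inequalities for suprema of quadratic forms [1, 2, 13] contain an extra term, the expected largest gradient. Our main observation, Lemma 6, is that for sparse projections the relevant squared gradient is dominated by the distortion itself. Its proof starts from the usual symmetrization and contraction argument [8]. A self-bounding argument for one vector appears in [10, Lemma 4.5]. Our couplings follow Marton's transportation method [9], developed for permutations by Samson [11], with weights adapted to sparsity. The passage from a coupling to an off-diagonal form by Jensen's inequality is also used in [5].

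| Author | Set | Bounds, up to constants | Analysis |
|---|---|---|---|
| [7] | one vector | $\Delta\lesssim\sqrt{L/m}+L/s$ | Graph counting |
| [12] | one vector | the tail (1) | Exponential moments |
| [5] | subspace, block variant | $\Delta\lesssim\sqrt{(d+L)/m}+(\log d+L)/s$ | Trace moments |
| [4] | any | bounds on $\mu$, for $s\gtrsim\epsilon^{-2}\operatorname{polylog}(mn)$ | Chaining |
| [10] | any | $\Delta\lesssim (w(T)+\sqrt L)/\sqrt{s\log(2/p)}$ | Subgaussian increments |
| **this work** | any | $\lvert\Delta-\mu\rvert\lesssim\sqrt{L/m}+\sqrt{\mu L/s}+L/s$, and (2) | Self-bounding and couplings |

*Table 1. Bounds at confidence $1-\delta$, with $L=\log(2/\delta)$ and $w(T)$ the Gaussian width. Earlier bounds are shown in the range where they are small.*

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between lines. Since $A$ takes finitely many values, some finite subset of the closure of $T$ gives the same $\Delta$. We therefore assume that $T$ is finite.

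For an $m\times n$ matrix $G$ with columns $G_i$, define

$$F(G,x)=\sum_{i\ne j}x_ix_j\langle G_i,G_j\rangle,\qquad g_{ki}(G,x)=x_i\sum_{j\ne i}G_{kj}x_j,\qquad Z(G)=\max_{x\in T}|F(G,x)|.$$

For any matrix $R$ and any $x\in T$,

$$F(G+R,x)=F(G,x)+2\langle R,g(G,x)\rangle+F(R,x),\qquad |F(R,x)|\le\|R\|_F^2.\tag{4}$$

The inequality holds because $F(R,x)=\|Rx\|^2-\sum_ix_i^2\|R_i\|^2$ is a difference of two numbers in $[0,\|R\|_F^2]$. We work with

$$\xi=\sqrt s\,A,\qquad Z=Z(\xi)=s\Delta,\qquad \Lambda=sp+Z,\qquad \nu=\mathbf E\Lambda=s(p+\mu).$$

Since $\|\xi x\|^2\le s+Z$,

$$\|g(\xi,x)\|_F^2=\sum_ix_i^2\|\xi x-x_i\xi_i\|^2\le4s+2Z.\tag{5}$$

Write $X\preceq Y$ if $\mathbf E\Phi(X)\le\mathbf E\Phi(Y)$ for every non-decreasing convex $\Phi$. By Jensen's inequality, conditional expectations of $X$ are $\preceq X$. For the same reason, $X_j\preceq a_jY$ with $a_j>0$ implies $\sum_jX_j\preceq(\sum_ja_j)Y$, whatever the dependence between the $X_j$.

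We use two standard results.

**Lemma 4 (Contraction, [8, Theorem 4.12]).** *Let $r_j$ be independent uniform signs, let $U\subset\mathbb R^d$ be bounded, and let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. Then*

$$\sup_{t\in U}\Big|\sum_jr_j\phi(t_j)\Big|\preceq2\sup_{t\in U}\Big|\sum_jr_jt_j\Big|.$$

**Lemma 5 ([3, Theorems 3.1 and 6.15]).** *Let $Y$ be a bounded function of finitely many independent variables, and let $Y_j'$ be its value after the $j$-th variable is redrawn. Put $\Gamma=\sum_j(Y-Y_j')_+^2$. Then $\operatorname{Var}Y\le\mathbf E\Gamma$, and for $\lambda\ge0$,*

$$\operatorname{Ent}(e^{\lambda Y})\le\lambda^2\,\mathbf E[\Gamma e^{\lambda Y}],$$

*where $\operatorname{Ent}X=\mathbf E[X\log X]-\mathbf EX\log\mathbf EX$.*

## 3 Proof of Theorem 1

Step 1 controls the gradient, and Step 2 deduces an upper tail of Bernstein type. Step 3 describes the matrix conditioned on a rare event. Steps 4 and 5 use this description to gain the Poisson logarithm and to prove the lower tail.

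### 3.1 Step 1: The Distortion Dominates Its Gradient

Define

$$W=\max_{x\in T}\sum_{k,i}\xi_{ki}^2\,g_{ki}(\xi,x)^2,\qquad K=\max_{x\in T}\sum_kK_k(x),\qquad K_k(x)=\sum_{i\ne j}\xi_{ki}^2\xi_{kj}^2x_i^2x_j^2 .$$

The bound (5) gives only $W\le 4s+2Z$. The next lemma replaces $s$ by $sp$.

**Lemma 6.** *There is an absolute constant $C_0$ such that $W\preceq C_0\Lambda$ and $K\preceq C_0\Lambda$.*

*Proof.* For $I\subseteq[n]$ and $x\in T$, put $u=\sum_{i\in I}x_i\xi_i$, $v=\sum_{i\notin I}x_i\xi_i$ and $y=u+v$. Let $\bar\xi$ be $\xi$ with the columns in $I$ negated, so that $\bar\xi$ has the law of $\xi$. Then $4\langle u,v\rangle=F(\xi,x)-F(\bar\xi,x)$ and $2\|u\|^2\le\|\xi x\|^2+\|\bar\xi x\|^2$. Hence

$$Z_I:=\max_x|4\langle u,v\rangle|\preceq2\Lambda,\qquad p\max_x\|u\|^2\preceq\Lambda.\tag{6}$$

We write $\mathbf E_I$ for the average over all subsets $I$.

*(i) Truncated entries.* Let $\phi(t)=\min\{t^2,4\}$. We claim that, for each fixed $I$,

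$$W_I:=\max_x\sum_k\sum_{i\notin I}\xi_{ki}^2\,\phi(x_iu_k)\preceq C\Lambda .$$

Condition on the columns in $I$. For each $x$ the sum has mean at most $p\|u\|^2$, which is covered by (6). By Jensen's inequality, the maximum of the centred sums is

$$\preceq\max_x\sum_k\sum_{i\notin I}(\xi_{ki}^2-\xi_{ki}'^2)\,\phi(x_iu_k),$$

where $\xi'$ is an independent copy of $\xi$.

Let $S_i,S_i'$ be the supports of $\xi_i,\xi_i'$. Match $S_i\setminus S_i'$ with $S_i'\setminus S_i$ by a uniformly random bijection. Given $S_i\cap S_i'$ and the unordered matched pairs, all orientations of the pairs are equally likely. We may therefore multiply the contribution of each pair by an independent sign. The signed sum splits into two halves with the same law, so the last display is

$$\preceq2\max_x\Big|\sum_{i\notin I}\sum_{k\in S_i\setminus S_i'}r_{ki}\,\phi(x_iu_k)\Big|\preceq2\max_x\Big|\sum_{i\notin I}\sum_k\xi_{ki}\,\phi(x_iu_k)\Big|\preceq4Z_I .$$

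The second step adds independent centred terms. The third is Lemma 4 for $\phi/4$, applied conditionally on the supports. The claim now follows from (6).

*(ii) Collisions.* Given the supports, $u_k$ is a Rademacher sum with variance $\sigma^2=\sum_{j\in I}\xi_{kj}^2x_j^2\le1$ and fourth moment at most $3\sigma^4$. Since $\phi(t)\ge t^2-t^4/16$, the conditional mean of $\phi(u_k)$ is at least $\sigma^2/2$. Also $\phi(x_iu_k)\ge x_i^2\phi(u_k)$. For $i\ne j$, the event $\{i\notin I,\ j\in I\}$ has probability $1/4$. Thus

$$K\le8\,\mathbf E_I\mathbf E[W_I\mid\text{supports}]\preceq C\Lambda .$$

*(iii) Heavy rows.* We show that $H:=\max_x\sum_k(y_k^2-3)_+\preceq C\Lambda$. The function $\psi(t)=(t-2)_+-(-t-2)_+$ is odd and $1$-Lipschitz. Put $d=u-v$, so that $4u_kv_k=y_k^2-d_k^2$.

For fixed $\xi$ and $x$, as $I$ varies, $d_k^2$ has mean at most $1$ and variance $2K_k(x)$. Using $(t-1)_+\le t^2/4$, we get $\mathbf E_I(d_k^2-2)_+\le K_k(x)/2$. Together with Jensen's inequality for the first term of $\psi$, this gives

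$$\mathbf E_I\,\psi(4u_kv_k)\ge(y_k^2-3)_+-K_k(x)/2 .$$

Therefore

$$H\le K/2+\mathbf E_I\max_x\Big|\sum_k\psi(4u_kv_k)\Big|.$$

Now fix $I$, and multiply the entries $\xi_{ki}$ with $i\in I$ by an independent sign $r_k$ for each row $k$. This preserves the law of $\xi$, and it multiplies both $u_kv_k$ and $\psi(4u_kv_k)$ by $r_k$. Lemma 4 thus gives $\max_x|\sum_k\psi(4u_kv_k)|\preceq2Z_I$, and so $H\preceq C\Lambda$.

*(iv) Conclusion.* Put $y_{ki}=y_k-\xi_{ki}x_i$, so that $g_{ki}=x_iy_{ki}$. Since $y_{ki}^2\le2y_k^2+2$,

$$y_{ki}^2\le\min\{y_{ki}^2,16\}+2(y_k^2-3)_+=4\phi(y_{ki}/2)+2(y_k^2-3)_+ .$$

For a uniformly random $I$ not containing $i$, the variable $u_k$ is symmetric about $y_{ki}/2$. Hence $|u_k|\ge|y_{ki}|/2$ with probability at least $1/2$, and

$$\phi(y_{ki}/2)\le4\,\mathbf E_I[\mathbf 1_{i\notin I}\,\phi(u_k)].$$

Multiplying by $\xi_{ki}^2x_i^2$ and summing gives $W\le16\,\mathbf E_IW_I+2H\preceq C\Lambda$. ∎

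### 3.2 Step 2: Exponential Moments around the Mean

Generate $\xi$ from independent signs and independent uniform keys $U_{ki}\in[0,1]$. The support of a column is the set of rows holding its $s$ smallest keys. We apply Lemma 5 to $\Lambda$. Let $x$ attain the maximum defining $Z$, and put $g=g(\xi,x)$. When only one column changes, the term $F(R,x)$ in (4) vanishes.

Redrawing a sign decreases $Z$ by at most $4|\xi_{ki}g_{ki}|$. Redrawing a key in column $i$ either does nothing or replaces a non-zero entry in a row $k$ by one in an empty row $k'$. Such a move decreases $Z$ by at most $2|g_{ki}|+2|g_{k'i}|$.

Given $\xi$, an unselected key enters the support with probability $s/(m+1)$. So the probabilities of a move, summed over the $m$ keys of a column, total at most $2s$. By symmetry, each of the $s(m-s)$ pairs $(k,k')$ receives weight at most $2/(m-s)$. By (5) and Lemma 6,

$$\bar\Gamma:=\mathbf E[\Gamma\mid\xi]\le32W+32p\|g\|_F^2\le32W+128\Lambda\preceq C_1\Lambda .$$

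In particular,

$$\operatorname{Var}Z\le C_1\nu.\tag{7}$$

Next apply the entropy duality $\mathbf E[YX]\le\operatorname{Ent}X+\mathbf EX\log\mathbf Ee^Y$ with $X=e^{\lambda\Lambda}$ and $Y=\lambda\bar\Gamma/C_1$. Since $\mathbf Ee^Y\le\mathbf EX$, it yields $\mathbf E[\bar\Gamma e^{\lambda\Lambda}]\le C_1\mathbf E[\Lambda e^{\lambda\Lambda}]$.

For $\ell(\lambda)=\log\mathbf Ee^{\lambda(Z-\mathbf EZ)}$, Lemma 5 therefore gives $(\ell/\lambda)'\le C_1(\nu+\ell')$. Integrating from $0$, we obtain

$$\ell(\lambda)\le\frac{C_1\nu\lambda^2}{1-C_1\lambda},\qquad0\le\lambda<1/C_1.\tag{8}$$

Markov's inequality with $\lambda=t/(4C_1(\nu+t))$ shows that

$$\mathbf P\{Z\ge\mathbf EZ+t\}\le\exp\Big(-\frac{t^2}{8C_1(\nu+t)}\Big),\qquad t>0.\tag{9}$$

### 3.3 Step 3: Conditioning on a Rare Event

Write column $i$ as a sum of $s$ successive *picks*, $\xi_i=X_{i1}+\dots+X_{is}$. Given the earlier picks, $X_{il}$ has the uniform law $P_{il}$ on the vectors $\pm e_k$ whose row $k$ is still unused in that column. We reveal the picks column by column. The notation $P[\beta]$ means $\sum_z\beta(z)P(z)$.

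Each row has total mass at most $s/(m-s+1)\le2p$ under $\sum_lP_{il}$. By Cauchy–Schwarz, any functions $\beta_l$ satisfy

$$\sum_k\Big(\sum_l\sum_{z=\pm e_k}|\beta_l(z)|P_{il}(z)\Big)^2\le2p\sum_lP_{il}[\beta_l^2].\tag{10}$$

Let $\mathcal E$ be an event determined by $\xi$, of probability $e^{-L}>0$, and let $\mathbf Q=\mathbf P(\cdot\mid\mathcal E)$. Under $\mathbf Q$, the conditional law of $X_{il}$ given the earlier picks is $Q_{il}=f_{il}P_{il}$ for some density $f_{il}$. With $\chi(f)=f\log f-f+1$, the chain rule for relative entropy reads

$$\mathbf E_{\mathbf Q}\sum_{i,l}P_{il}[\chi(f_{il})]=L.\tag{11}$$

Fix $N\ge8$. We will use

$$(f-1)^2\le2\max\{1,f\}\,\chi(f)\quad(f\ge0),\qquad \chi(f)\ge\tfrac12f\log N\ge1\quad(f>N).\tag{12}$$

Define matrices $B$ and $D$ by

$$B_i=\sum_lX_{il}\mathbf 1\{f_{il}(X_{il})>N\},\qquad D_i=\sum_l\sum_zz\,\mathbf 1\{f_{il}(z)\le N\}\,Q_{il}(z).$$

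Thus $B$ collects the picks that the conditioning strongly favours, and $D$ is the drift of the others. We have

$$\mathbf E_{\mathbf Q}\|B\|_F^2\le\frac{2L}{\log N},\qquad\mathbf E_{\mathbf Q}\|D\|_F^2\le4NpL.\tag{13}$$

The first bound follows from (11) and (12), because $\|B\|_F^2$ counts picks. For the second, $P_{il}$ has mean zero, so (10) applies with $\beta_l=f_{il}\mathbf 1\{f_{il}\le N\}-1$. By (12), $\beta_l^2\le2N\chi(f_{il})$.

Since $B$ is supported on the non-zero entries of $\xi$, we also have

$$|\langle B,g(\xi,x)\rangle|\le\|B\|_F\sqrt W\qquad(x\in T).\tag{14}$$

### 3.4 Step 4: The Poisson Logarithm

**Lemma 7.** *If $8\le N\le p^{-1/2}$ and $\mathbf P\{Z\ge t\}=e^{-L}>0$, then $t\le C_2(N^2\nu+L/\log N)$ for an absolute constant $C_2\ge1$.*

*Proof.* Take $\mathcal E=\{Z\ge t\}$, $M=\xi-B-D$ and $\kappa=1/(4N)$. We first construct a matrix $\xi^*$ that has the unconditioned law and conditional mean $\kappa M$.

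*The coupling.* Draw the picks $X$ from $\mathbf Q$. Given them, generate the columns of $\xi^*$ independently, each as a sum of picks $X_1^*,\dots,X_s^*$. We drop the column index.

Call $z=\pm e_k$ *free* at step $l$ if row $k$ is not used by $X_1^*,\dots,X_{l-1}^*$. Let $P_l^*$ be the uniform law on the free vectors. For $z$ in the support of $P_l$, let $a_l(z)$ be the probability, given $X$, that $z$ is free at step $l$, and set

$$\theta(z)=\frac{\kappa}{a_l(z)}\,\mathbf 1\{z\text{ is free},\ f_l(z)\le N\}.$$

Put $\theta=0$ elsewhere. Draw $X_l^*$ from the measure

$$\theta(X_l)\,\delta_{X_l}-\theta Q_l+\big(1-\theta(X_l)+Q_l[\theta]\big)P_l^*.\tag{15}$$

By induction, $a_l$ depends only on the picks preceding $X_l$. We check, also by induction, that $a_l\ge1/2$ and that (15) is a probability measure.

If $a_l\ge1/2$, then $\theta\le1/(2N)$. The atoms of $P_l$ and $P_l^*$ have equal size, so $\theta Q_l\le P_l^*/2$. The coefficient of $P_l^*$ in (15) lies in $[1/2,2]$. Hence (15) is non-negative, and its total mass is $1$. It selects any given row other than that of $X_l$ with probability at most $2/(m-s)\le4/m$. Thus $a_{l+1}\ge1-4p\ge1/2$, since $p\le1/64$.

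Averaging (15) over $X_l\sim Q_l$ gives $P_l^*$, so $\xi^*$ has the unconditioned law. Moreover, $P_l^*$ has mean zero and $\mathbf E[\theta(z)\mid X]=\kappa\mathbf 1\{f_l(z)\le N\}$ on the support of $P_l$. Hence $\mathbf E[\xi^*\mid X]=\kappa M$. The columns are conditionally independent, so $\mathbf E[F(\xi^*,x)\mid X]=\kappa^2F(M,x)$. By Jensen's inequality,

$$\mathbf E_{\mathbf Q}Z(M)\le16N^2\,\mathbf EZ.\tag{16}$$

*The estimate.* Put $b=\mathbf E_{\mathbf Q}\Lambda\ge t$ and $\tau=C_0(sp+t)$. Lemma 6 gives

$$\mathbf E_{\mathbf Q}W\le\tau+e^L\,\mathbf E(W-\tau)_+\le\tau+C_0e^L\,\mathbf E(Z-t)_+=C_0b .$$

By (4), (5) and (14),

$$Z\le Z(M)+2\|B\|_F\sqrt W+2\|D\|_F\sqrt{4s+2Z}+2\|B\|_F^2+2\|D\|_F^2 .$$

Let $L'=L/\log N$. Since $N\log N\le N^2\le1/p$, we have $NpL\le L'$ and $NpLs\le N^2\nu L'$. Taking $\mathbf Q$-expectations and using (13), (16) and Cauchy–Schwarz, we get

$$b\le C\big(N^2\nu+L'+\sqrt{bL'}\big).$$

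This implies $b\le C_2(N^2\nu+L')$. ∎

### 3.5 Step 5: The Lower Tail

**Lemma 8.** *For every event $\mathcal E$ as in Step 3, $\mathbf E_{\mathbf Q}Z\ge\mathbf EZ-C(\sqrt{\nu L}+L)$.*

*Proof.* Take $N=8$ and $\zeta=\xi-B$. This time we start from an unconditioned matrix $\xi^*$ and transform it, column by column, into $\xi\sim\mathbf Q$.

*The coupling.* In column $i$, start with a *pool* consisting of the $s$ signed basis vectors of $\xi_i^*$. For $l=1,\dots,s$, again dropping the column index, do the following.

1. Remove a uniformly random element $X_l'$ from the pool.
2. For each $z$, *move* to $X_l=z$ with probability $(f_l(z)-f_l(X_l'))_+P_l(z)$. With the remaining probability set $X_l=X_l'$.
3. If a pool element lies in the row of $X_l$, replace it by an element in the row of $X_l'$ with a fresh random sign.

The move probabilities sum to at most $P_l[f_l]=1$. We claim that, given the picks preceding $X_l$, the pool is a uniform signed subset of $s-l+1$ unused rows. This holds for $l=1$. If it holds at step $l$, then $X_l'\sim P_l$, and the net mass moved into $z$ is

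$$P_l(z)\sum_{z'}(f_l(z)-f_l(z'))P_l(z')=(f_l(z)-1)P_l(z).$$

So $X_l\sim Q_l$. Given also $X_l'$ and $X_l$, the rest of the pool is uniform on the unused rows other than that of $X_l'$. Rule 3 transposes the two rows, which proves the claim for $l+1$. Hence $\xi\sim\mathbf Q$.

*The drift.* If $\zeta_{ki}\ne\xi_{ki}^*$, then one of the following occurs:

- (a) $\xi_{ki}^*\ne0$, and a move takes place the first time row $k$ is drawn in rule 1;
- (b) $\xi_{ki}^*\ne0$ and $B_{ki}\ne0$;
- (c) a move lands on some $z=\pm e_k$ with $f_l(z)\le8$.

Indeed, the pool only uses rows in the support of $\xi_i^*$, so any other row of $\zeta_i$ can be filled only through (c). An original pool element is eventually either drawn or replaced. If it is drawn, disagreement requires (a) or (b). If it is replaced, then (b) or (c) occurs.

Let $\mathcal F_i$ be generated by $\xi^*$ and the picks of the columns before $i$. Let $\pi^a_{ki},\pi^b_{ki},\pi^c_{ki}$ be the probabilities of the three events given $\mathcal F_i$.

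The probability of a move from $z'$ is

$$\alpha_l(z')\le P_l[(f_l-1)_+]+(1-f_l(z'))_+ .$$

Since $P_l[(f_l-1)_+]=P_l[(1-f_l)_+]$, (12) gives $P_l[\alpha_l^2]\le8P_l[\chi(f_l)]$. Each row has at most one first draw, so Jensen's inequality and (11) give

$$\mathbf E\sum_{k,i}(\pi^a_{ki})^2\le\mathbf E\sum_{i,l}\alpha_{il}(X_{il}')^2\le8L .$$

By (13), $\mathbf E\sum(\pi^b_{ki})^2\le\mathbf E\|B\|_F^2\le L$.

For (c), put $\beta_l(z)=(f_l(z)-f_l(X_l'))_+\mathbf 1\{f_l(z)\le8\}$. By (12), $\beta_l(z)^2\le32\chi(f_l(z))+32\chi(f_l(X_l'))$. Jensen's inequality, (10) and (11) then give $\mathbf E\sum(\pi^c_{ki})^2\le128pL$. Also $\pi^c_{ki}\le16p$, because $\beta_l\le8$.

Define $R_i=\mathbf E[\zeta_i\mid\mathcal F_i]-\xi_i^*$ and $\omega_{ki}=(\xi_{ki}^*)^2+p$. We have $|R_{ki}|\le2(\pi^a_{ki}+\pi^b_{ki}+\pi^c_{ki})$, and $\pi^a,\pi^b$ vanish off the support of $\xi^*$. Therefore

$$\mathbf E\sum_{k,i}\frac{R_{ki}^2}{\omega_{ki}}\le CL,\qquad\mathbf E[\zeta_{ki}^2\mid\mathcal F_i]\le16\,\omega_{ki}.\tag{17}$$

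*The estimate.* Put $M=\zeta-R$, and let $x=x(\xi^*)$ attain the maximum defining $Z(\xi^*)$. Given $\xi^*$, the columns $M_i-\xi_i^*$ are martingale differences. As $F$ has no diagonal terms,

$$\mathbf E[F(M,x)\mid\xi^*]=F(\xi^*,x).$$

Orthogonality of martingale differences, together with (5) and (17), gives

$$\begin{aligned}\mathbf E\Big[\sum_{k,i}\omega_{ki}\,g_{ki}(M,x)^2\,\Big|\,\xi^*\Big]&\le\sum_{k,i}\omega_{ki}\,g_{ki}(\xi^*,x)^2+16\sum_k\sum_{i\ne j}\omega_{ki}\omega_{kj}x_i^2x_j^2\\&\le W^*+4\Lambda^*+16(K^*+3sp),\end{aligned}$$

where stars denote values at $\xi^*$. By Lemma 6, the right side has mean at most $C\nu$.

Expand $F(M+R,x)$ by (4), multiply by the sign of $F(\xi^*,x)$, and take expectations. Cauchy–Schwarz with the weights $\omega_{ki}\le2$ and (17) yield

$$\mathbf E_{\mathbf Q}Z(\zeta)\ge\mathbf EZ-C\sqrt{\nu L}-CL .$$

It remains to restore $B$. By (4) and (14), $Z(\zeta)\le Z(\xi)+2\|B\|_F\sqrt W+\|B\|_F^2$. For $\lambda=1/(2C_1)$, Jensen's inequality, Lemma 6 and (8) give

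$$\exp(\lambda\,\mathbf E_{\mathbf Q}W/C_0)\le e^L\,\mathbf Ee^{\lambda\Lambda}\le e^{L+2\lambda\nu}.$$

So $\mathbf E_{\mathbf Q}W\le C(\nu+L)$. Since $\mathbf E_{\mathbf Q}\|B\|_F^2\le L$, Cauchy–Schwarz finishes the proof. ∎

### 3.6 Aggregating Bounds

The variance bound is (7) divided by $s^2$. Apply Lemma 8 to $\{Z\le\mathbf EZ-t\}$, if this event has positive probability. It gives $t\le C(\sqrt{\nu L}+L)$. Together with (9),

$$\mathbf P\{|Z-\mathbf EZ|\ge t\}\le2\exp\Big(-\frac{ct^2}{\nu+t}\Big),\qquad t>0.\tag{18}$$

Since $\nu/s^2=1/m+\mu/s$, this proves (3).

For (2), put $t=s\epsilon$ and $\rho=t/\nu=\epsilon/(p+\mu)$. The assumption $\epsilon\le1+\mu$ gives $\rho\le1/p$. Since $\rho h(\rho)\le2\log(1+\rho)$, it suffices to obtain the exponent $ct\log(1+\rho)$. There are two cases.

1. If $\rho\le(128C_2)^2$, this exponent follows from (18).
2. Otherwise $t>\mathbf EZ$, so the lower tail is empty. The choice $N=\sqrt{\rho/(2C_2)}$ satisfies $8\le N\le p^{-1/2}$ and $\log N\ge\frac14\log\rho$. Lemma 7 gives $t\le t/2+C_2L/\log N$. Hence $\mathbf P\{Z\ge t\}\le\exp(-t\log\rho/(8C_2))$.

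This proves Theorem 1. ∎

*Proof of Corollary 2.* Let $w$ be the right side of (3). For $C'$ large, the assumptions and the AM–GM inequality give $w\le\gamma(\mu+\epsilon)/10$. The events $\{\Delta\le\epsilon\}$ and $\{|\Delta-\mu|\le w\}$ intersect, so $\mu\le\epsilon+w$. It follows that $\mu\le2\epsilon$ and $w\le\gamma\epsilon/2$. Thus, with probability at least $1-\delta$, we have $\Delta\le\mu+w\le(1+\gamma)\epsilon$. ∎

## A Row Loads and the Proof of Proposition 3

Let $s\to\infty$, and choose $m$ with $\log s=o(\log m)$ and $\log m=o(s)$. Put $n=\lfloor\mu_0m\rfloor$. Let $T$ consist of the unit vectors with at most $3s$ non-zero coordinates, all of equal magnitude. The number of non-zeros in a row, which we call its *load*, has law $\mathsf{Bin}(n,p)$ with mean $(\mu_0+o(1))s$.

*Upper bound on the mean.* Fix $\gamma\in(0,1)$. Let $x\in T$ have support $J$ of size $j$. Let $d_k$ count the non-zeros of row $k$ in the columns $J$, and let $d^*$ be the largest load. Then

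$$|F(\xi,x)|\le\frac1j\sum_kd_k(d_k-1)\le d^*\,\frac{q(J)}j,\qquad q(J)=\sum_k(d_k-1)_+ .$$

The number $q(J)$ counts the picks in $J$ that land in a previously hit row. There are at most $3s^2$ picks, and each does so with conditional probability at most $6s^2/m$. So the probability that some such $J$ has $q(J)\ge(1+\gamma)|J|$ is at most

$$\sum_{j\ge1}n^j\,(18s^4/m)^{(1+\gamma)j}\le m^{-\gamma+o(1)}.$$

By the Chernoff bound, $d^*>(1+\gamma)\mu_0s$ has probability at most $me^{-\Omega(s)}$. Both probabilities are $o(1/s)$, and $\Delta\le3s$ always. Hence $\limsup\mu\le(1+\gamma)^2\mu_0$ for every such $\gamma$.

*Lower bound on the tail.* Let $j\le3s$, and suppose that row $1$ has load at least $j$. With conditional probability $1-O(s^4/m)$, no two of the first $j$ columns meeting row $1$ share another row. In that case, the vector of $T$ supported on these columns, with the signs of row $1$, has $F(\xi,x)=j-1$. Thus

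$$\mathbf P\{Z\ge j-1\}\ge(1-o(1))\,\mathbf P\{\mathsf{Bin}(n,p)\ge j\}.$$

Taking $j=\lfloor(1-\gamma)\mu_0s\rfloor$ and letting $\gamma\to0$ shows that $\mu\to\mu_0$.

Finally take $j=\lceil s(\mu+\epsilon)\rceil+1$. Since $s^2/m\to0$, Stirling's formula gives

$$\mathbf P\{\mathsf{Bin}(n,p)=j\}=(1+o(1))\frac{e^{-np}(np)^j}{j!}=\exp\Big(-s\Big[(\mu_0+\epsilon)\log\Big(1+\frac\epsilon{\mu_0}\Big)-\epsilon+o(1)\Big]\Big).$$

The bracket equals $\frac{\epsilon^2}{2\mu_0}h(\epsilon/\mu_0)+o(1)$. Since $p+\mu\to\mu_0$, Proposition 3 follows. ∎
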